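\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\title{MAP-Learners, Sample Compression and the Factorization Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VCD}{\mathrm{VCdim}}
\newcommand{\LD}{\mathrm{Ldim}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\seq}{\subseteq}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a teacher holds a sample $S$, labeled by a concept from a class
of VC-dimension $d$, and may pass on only a few of its examples. From these,
a learner must recover all labels in $S$. The sample compression conjecture
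asserts that $O(d)$ examples are enough. The best general bound is $O(d^2)$,
and $O(d\log\log n)$ is known for a domain of size $n$. We show that the size
of the domain can be replaced by the factorization norm $\gamma_2$ of the
class: there is always a compression scheme of size
$O(d\log\log(4+\gamma_2))$. This norm is at most $\sqrt n$, is close to the
hereditary discrepancy, and can be finite for infinite classes. The dependence
on $\gamma_2$ is exponentially better than what follows from earlier bounds.
The proof rests on a property of MAP-learners with uniform likelihoods.
Whatever the prior, the concept returned on a sample of size $m$ is determined
by $2d$ unlabeled sample points and $O(d\log(m(2+\gamma_2)))$ bits. If $m$
exceeds a constant multiple of $\gamma_2+d^2+\log n$, then $O(d)$ points and
bits suffice. The conjecture for arbitrary classes remains open.
\end{abstract}

\section{Introduction} \label{sec:introduction}

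A central question of \emph{machine teaching} is whether the number of examples
that a teacher needs is linear in the VC-dimension $d$ of the concept class.
For the MAP- and MLE-learners of Simon and Telle~\cite{ST2023}, the answer is
yes: $d$ examples suffice. This result makes use of two liberties. The teacher
selects examples from the whole domain, and the parameters of the learner are
tailored to a matching between concepts and samples. Simon and Telle end their
paper by asking about naturally parameterized learners. If the learner has to
be collusion-free in the sense of Goldman and Mathias, then a quadratic number
of examples is sufficient~\cite{HWLW2017} and, as shown very recently, also
necessary~\cite{Q2026,HS2026}.

If we give up the first liberty, so that the teacher is confined to a given
sample which the learner does not see, we arrive at \emph{sample
compression}~\cite{LW1986}. Floyd and Warmuth~\cite{FW1995} conjectured that
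schemes of size $O(d)$ always exist. Moran and Yehudayoff~\cite{MY2016}
obtained size $2^{O(d)}$, and Cai et al.~\cite{Cai2026} obtained
$O(d^2\log^2d)$. Subsequent preprints by Huang and Lu and by Li, reported
in~\cite{ZRL2026a}, reach $O(d^2)$. Proper schemes, whose output must belong to
the class, can require exponential size~\cite{P2026}.

Subquadratic bounds are known when a second parameter is not too large.
Improving on Moran et al.~\cite{MSWY2015}, Zhou, Rong and Lin~\cite{ZRL2026a}
obtain size $O(d\log\log n)$ on a domain of size $n$, and size $O(d)$ for
samples of size at least $d(n/d)^{\Omega(1)}$. Extending work of Huang and Lu,
they also obtain size $O(d\log^2(2+L/d))$ for classes of Littlestone
dimension~$L$~\cite{ZRL2026b}.

Here the second parameter is the factorization norm $\gamma_2$, which is a
standard tool in communication complexity and discrepancy
theory~\cite{LMSS2007,MNT2020}. Let $\gamma\ge4$ be an upper bound on this norm.
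We prove the following:
\begin{enumerate}
\item
There is a sample compression scheme of size $O(d\log\log\gamma)$, whatever the
size of the domain, of the class or of the sample. This is the central result.
Since $\gamma_2\le\sqrt n$, it extends the bound $O(d\log\log n)$. The best
bound in terms of $d$ and $\gamma$ that we can derive from earlier work is
$O(\min\{d^2,d\log^2(2+\gamma^2/d)\})$, by way of $L\le4\gamma^2$. The new bound
is subquadratic as long as $\gamma\le2^{2^{o(d)}}$. See
Section~\ref{sec:bounded}.
\item
Consider a MAP-learner with uniform likelihoods and an \emph{arbitrary} prior.
The concept which it returns on a sample of size $m$ can be recovered from $2d$
unlabeled sample points and $O(d\log(\gamma m))$ bits. If
$m\ge\max\{6\gamma,(40d)^2,\log n\}$, it can be recovered from $O(d)$ points and
$O(d)$ bits. On such samples, compression is therefore linear and proper. See
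Section~\ref{sec:map}.
\item
We deduce bounds in terms of hereditary discrepancy and communication
complexity. For instance, size $O(d\log t)$ suffices if $c(x)$ can be computed
by $t$ adaptively chosen equality tests between a function of $c$ and a
function of $x$. See Section~\ref{subsec:consequences}.
\end{enumerate}

These results do not settle the conjecture, and they do not improve the bound
$O(d^2)$ for classes of arbitrarily large norm.

The main idea is to attach to every concept a linear functional on the space
of real functions on the class. The functional of the concept returned on $S$
has value $1$ on the indicator of the version space of $S$. A signed variant of
Haussler's packing argument~\cite{H1995} shows that it then has a noticeable
value on a version space defined by only $2d$ points of $S$
(Section~\ref{sec:witness}). If the functionals are obtained by
orthogonalization, Bessel's inequality allows this for only a few concepts. In
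this way $O(d)$ points narrow the choice down to $\gamma^{O(d)}$ hypotheses. The
final selection among them is made with the theorem of~\cite{ZRL2026a} on
finite classes, which we use as a black box.

\section{Definitions and Notations} \label{sec:definitions}

This section introduces the basic notions, then the factorization norm, and
finally the results that we import. The symbol $\log$ denotes the logarithm to
base $2$. All constants hidden in $O(\cdot)$ are absolute.

\paragraph{Classes and Samples.}
Until Section~\ref{subsec:consequences}, $X$ is a finite set of \emph{points}
and $C\seq\{0,1\}^X$ is a non-empty \emph{concept class}. A \emph{hypothesis} is
any function $h:X\to\{0,1\}$. A \emph{sample} is a set $S\seq X\times\{0,1\}$ of
examples with distinct points, and $\dom(S)$ is the set of these points. We
write $h\models S$ if $h(x)=b$ for all $(x,b)\in S$. The \emph{version space} of
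$S$ is $C_S=\{c\in C:c\models S\}$, and $S$ is \emph{realizable} if
$C_S\neq\emptyset$.

\paragraph{Dimensions.}
$\VCD(C)$ is the largest size of a set of points all of whose labelings are
realizable. The \emph{column} of $x$ on $C$ is the vector $(c(x))_{c\in C}$. The
columns form a class over the ground set $C$, called the \emph{dual class}. The
\emph{Littlestone dimension} $\LD(C)$ is the largest depth of a complete binary
tree, with points at the inner nodes and with the two edges leaving a node
labeled $0$ and $1$, in which every root-to-leaf path is a realizable
sample~\cite{L1988}. We set $\LD(\emptyset)=-1$. Note that
$\VCD(C)\le\LD(C)$.

\paragraph{MAP-Learners.}
In the model of~\cite{ST2023}, let every concept $c$ assign the likelihood
$1/|X|$ to each example $(x,c(x))$. Let $P$ be a prior with pairwise distinct
positive values. All concepts in $C_S$ give $S$ the same likelihood. Hence the
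learner returns the concept of largest prior in $C_S$, which we denote by
$\MAP_P(S)$.

\begin{definition}[Sample Compression] \label{def:compression}
A \emph{sample compression scheme of size $k$} for $C$ is a mapping $\rho$ which
assigns a hypothesis to every pair of a sample and a bit string, and which has
the following property. For every realizable sample $S$, there are $T\seq S$
and a bit string $\sigma$ such that $|T|+|\sigma|\le k$ and
$\rho(T,\sigma)\models S$.
\end{definition}

Thus side information counts towards the size. We fix a linear order on $X$.
Then $j$ subsets of $T$ can be specified with $j|T|$ bits.

\subsection{The Factorization Norm}

\begin{definition}[Factorization Norm] \label{def:gamma}
$\gamma_2(C)$ is the smallest $\gamma$ for which there are vectors
$(u_c)_{c\in C}$ and $(v_x)_{x\in X}$ in a Euclidean space such that
\begin{equation} \label{eq:factorization}
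\forall c\in C,\ x\in X:\quad
c(x)=\ip{u_c}{v_x},\quad \|u_c\|\le1,\quad \|v_x\|\le\gamma \enspace .
\end{equation}
\end{definition}

Removing concepts or points cannot increase $\gamma_2$. The choice
$u_c=c/\sqrt{|X|}$, with scaled unit vectors as the $v_x$, shows that
$\gamma_2(C)\le\sqrt{|X|}$. The next observation is standard.

\begin{remark} \label{rem:dimensions}
If $\gamma_2(C)\le\gamma$, then $\LD(C)$ and the VC-dimension of the dual class
are at most $4\gamma^2$.
\end{remark}

\begin{proof}
Take a tree of depth $t=\LD(C)$ and follow a uniformly random path
$(x_1,b_1),\ldots,(x_t,b_t)$. Set $s_i=2b_i-1$. A concept $c$ that realizes the
path satisfies
\[
\sum_i b_i=\sum_i s_ic(x_i)\le\Big\|\sum_i s_iv_{x_i}\Big\| \enspace .
\]
Since $x_i$ depends only on $b_1,\ldots,b_{i-1}$, the square of the right-hand
side has expectation at most $t\gamma^2$. Hence $t/2\le\gamma\sqrt t$. If
$c_1,\ldots,c_t$ are shattered by the dual class, choose $x$ with $c_i(x)=b_i$
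for all $i$ and argue in the same way with
$\sum_ib_i\le\gamma\|\sum_is_iu_{c_i}\|$.
\end{proof}

\subsection{Results Used without Proof}

Besides the minimax theorem, we need the following facts about a class $H$ of
VC-dimension at most $d$, where $d\ge1$, over a finite domain of size $n$.

\begin{description}
\item[Fact 1 (Sauer~\cite{S1972}):] $|H|\le(n+1)^d$.
\item[Fact 2 (Haussler, Littlestone and Warmuth~\cite{HLW1994}):]
At most $d|H|$ unordered pairs of members of $H$ differ in exactly one point.
\item[Fact 3 ($\ve$-nets~\cite{HW1987,BEHW1989}):]
For every distribution on the domain and every $0<\ve\le1/2$, there is a set of
$O((d/\ve)\log(1/\ve))$ points which meets every set $h^{-1}(1)$, $h\in H$, of
probability greater than $\ve$.
\item[Fact 4 (Zhou, Rong and Lin~{\cite[Corollary~4]{ZRL2026a}}):]
$H$ has a sample compression scheme, without side information, of size
\[
O\left(d\left(1+\max\left\{0,\ \ln\frac{\ln(2|H|)}{d}\right\}\right)\right)
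\enspace .
\]
\end{description}

\section{Small Witnesses for Signed Weights} \label{sec:witness}

Let $H\seq\{0,1\}^X$ and let $\lambda:H\to\mathbb R$ be a weight function, which
may take both signs. For a sample $T$ and a set $U\seq X$, we define
\[
\lambda[T]=\sum_{h\in H:\,h\models T}\lambda(h)\quad\mbox{and}\quad
\|\lambda\|_U=\sum_{T:\,\dom(T)=U}|\lambda[T]| \enspace .
\]
When points are removed from $U$, positive and negative weights can cancel. The
VC-dimension limits how fast this happens. The weighted form of Fact~2 in the
following proof is due to Haussler~\cite{H1995}.

\begin{lemma} \label{lem:cancellation}
Suppose that $\VCD(H)\le d$, where $d\ge1$, and that $A\seq X$ has size $m\ge1$.
Then there is a set $U\seq A$ with $|U|\le2d$ and
$\|\lambda\|_U\ge m^{-2d}\|\lambda\|_A$.
\end{lemma}

\begin{proof}
If $m\le2d$, take $U=A$. Otherwise consider any $J\seq A$ of size $j>2d$. Let $F$
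be the set of restrictions to $J$ of members of $H$, viewed as samples, and set
$w(T)=|\lambda[T]|$. Join two members of $F$ by an edge if they differ in exactly
one point, which we call the direction of the edge. For each $t\ge0$, apply
Fact~2 to $\{T\in F:w(T)>t\}$. Integration over $t$ yields
\[
\sum_{\mbox{\scriptsize edges }\{T,T'\}}\min\{w(T),w(T')\}
\ \le\ d\sum_{T\in F}w(T)\ =\ d\|\lambda\|_J \enspace .
\]
So there is a point $x\in J$ such that the edges of direction $x$ contribute at
most $(d/j)\|\lambda\|_J$ to the left-hand side. Removing $x$ merges the
endpoints of exactly these edges. Because
$|a+b|\ge|a|+|b|-2\min\{|a|,|b|\}$ for all reals $a,b$, we get
\[
\|\lambda\|_{J\setminus\{x\}}\ge\Big(1-\frac{2d}{j}\Big)\|\lambda\|_J \enspace .
\]
Start with $J=A$ and repeat this step until $2d$ points are left. The product of
the factors is $\prod_{j=2d+1}^m(j-2d)/j=\binom{m}{2d}^{-1}\ge m^{-2d}$.
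\end{proof}

\noindent
Since $\|\lambda\|_{\dom(S)}\ge|\lambda[S]|$ and $U$ has at most $2^{2d}$
labelings, we obtain:

\begin{corollary} \label{cor:witness}
Suppose that $\VCD(H)\le d$, where $d\ge1$. For every sample $S$ of size
$m\ge1$, there is a sample $T$ with $\dom(T)\seq\dom(S)$, $|T|\le2d$ and
$|\lambda[T]|\ge(2m)^{-2d}|\lambda[S]|$.
\end{corollary}

\noindent
The labels in $T$ need not agree with those in $S$.

\section{Compressing the Output of a MAP-Learner} \label{sec:map}

Throughout this section, $d\ge1$ and $\gamma\ge1$ are upper bounds on $\VCD(C)$
and $\gamma_2(C)$, respectively. In Section~\ref{subsec:rankings}, we show that
$2d$ points place $\MAP_P(S)$ near the top of a ranking of $C$. In
Section~\ref{subsec:long}, we encode its position by further points.

\subsection{Rankings Determined by Few Points} \label{subsec:rankings}

\begin{theorem} \label{th:ranking}
For every prior $P$, one can assign to each set $U\seq X$ with $|U|\le2d$ a
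ranking of $C$ such that the following holds. For every realizable sample $S$
of size $m\ge1$, there is such a set $U\seq\dom(S)$ in whose ranking $\MAP_P(S)$
has position at most $(6\gamma m)^{4d}$.
\end{theorem}

\begin{proof}
Take vectors as in~(\ref{eq:factorization}) and add one coordinate:
\[
\tilde u_c=(1,u_c),\quad
\tilde v_{(x,1)}=(0,v_x),\quad
\tilde v_{(x,0)}=(1,-v_x),\quad
e=(1,0) \enspace .
\]
Then $\ip{\tilde u_c}{e}=1$. Moreover, $\ip{\tilde u_c}{\tilde v_{(x,b)}}$
equals $1$ if $c(x)=b$ and $0$ otherwise. For $c\in C$ and a sample
$T=\{z_1,\ldots,z_j\}$ with $j\le2d$, listed in the fixed order, set
\[
\varphi_c=\tilde u_c^{\otimes2d}\quad\mbox{and}\quad
\psi_T=\tilde v_{z_1}\otimes\cdots\otimes\tilde v_{z_j}\otimes e^{\otimes(2d-j)}
\enspace .
\]
Then $\ip{\varphi_c}{\psi_T}$ equals $1$ if $c\models T$ and $0$ otherwise.
Furthermore $\|\varphi_c\|^2\le4^d$ and $\|\psi_T\|^2\le(1+\gamma^2)^{2d}$.

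Let $r_c$ be $\varphi_c$ minus its orthogonal projection onto the span of
$\{\varphi_{c'}:P(c')>P(c)\}$. The vectors $r_c$ are pairwise orthogonal (some
may be zero), and $\|r_c\|^2\le4^d$. We can write
\[
r_c=\sum_{c'\in C}\lambda_c(c')\varphi_{c'} \enspace ,
\]
where $\lambda_c(c)=1$ and $\lambda_c(c')=0$ whenever $P(c')<P(c)$. It follows
that $\ip{r_c}{\psi_T}=\lambda_c[T]$. Bessel's inequality, applied to the
normalized non-zero $r_c$, gives
\begin{equation} \label{eq:bessel}
\sum_{c\in C}\lambda_c[T]^2\le4^d(1+\gamma^2)^{2d}
\end{equation}
for every sample $T$ of size at most $2d$.

The ranking assigned to $U$ sorts the concepts by decreasing \emph{score}
\[
s_U(c)=\sum_{T:\,\dom(T)=U}\lambda_c[T]^2 \enspace ,
\]
with ties broken arbitrarily. By~(\ref{eq:bessel}), the scores add up to at most
$16^d(1+\gamma^2)^{2d}$.

Now let $c=\MAP_P(S)$. Every other concept in $C_S$ has a smaller prior than $c$,
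so that $\lambda_c[S]=1$. Corollary~\ref{cor:witness} provides a set
$U\seq\dom(S)$ with $|U|\le2d$ and $s_U(c)\ge(2m)^{-4d}$. The number of concepts
with a score this large is at most
\[
16^d(1+\gamma^2)^{2d}(2m)^{4d}=\big(16m^2(1+\gamma^2)\big)^{2d}
\le(6\gamma m)^{4d} \enspace . \qedhere
\]
\end{proof}

\subsection{Long Samples} \label{subsec:long}

The bound on the position grows with $m$, but so does the number of subsets from
which the teacher can choose. Converting this freedom into side information by
means of a random table is an idea used in~\cite{ZRL2026a}. We need the
following simple version.

\begin{lemma} \label{lem:table}
Let $Y$ be a non-empty finite set and let $k=40d$. There is a mapping $\chi$ from
the $k$-subsets of $Y$ to the positive integers with the following property. If
$A\seq Y$ has size $\nu\ge\max\{k^2,\log|Y|\}$ and $1\le j\le\nu^{8d}$, then
$\chi(U)=j$ for some $k$-subset $U$ of $A$.
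\end{lemma}

\begin{proof}
Choose the values of $\chi$ independently, taking $j$ with probability
$1/(j(j+1))$. For $j\le\nu^{8d}$, this probability is at least $\nu^{-16d}/2$.
A set $A$ of size $\nu\ge k^2$ has at least $(\nu/k)^k\ge\nu^{20d}$ subsets of
size $k$. Hence a fixed pair $(A,j)$ violates the assertion with probability at
most $\exp(-\nu^{4d}/2)\le\exp(-\nu^4/2)$. For fixed $\nu$, there are at most
$|Y|^\nu\nu^{8d}\le\exp(2\nu^2)$ pairs. The lemma follows from
$\sum_{\nu\ge1600}\exp(2\nu^2-\nu^4/2)<1$.
\end{proof}

\begin{corollary} \label{cor:long}
For every prior $P$, there is one decoder which recovers $\MAP_P(S)$ from at
most $42d$ unlabeled points of $S$ and at most $84d$ bits, for all realizable
samples $S$ of size $m\ge\max\{6\gamma,(40d)^2,\log|X|\}$.
\end{corollary}

\begin{proof}
Choose $U$ according to Theorem~\ref{th:ranking}. The position $j$ of
$\MAP_P(S)$ is at most $(6\gamma m)^{4d}\le m^{8d}$. Lemma~\ref{lem:table} with
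$Y=X$ gives a set $U'\seq\dom(S)$ of size $40d$ with $\chi(U')=j$. Transmit
$U\cup U'$, together with two bits per point to identify $U$ and $U'$.
\end{proof}

\section{Compression Schemes of Bounded Size} \label{sec:bounded}

We now remove all dependence on $|S|$ and $|X|$. The goal is:

\begin{theorem} \label{th:main}
Let $d\ge1$ and $\gamma\ge4$. Every concept class $C$ with $\VCD(C)\le d$ and
$\gamma_2(C)\le\gamma$ has a sample compression scheme of size
$O(d\log\log\gamma)$.
\end{theorem}

A class with a single concept needs no examples. We may therefore assume that
$d=\VCD(C)\ge1$. We set $L=\LD(C)$, so that $d\le L\le4\gamma^2$ by
Remark~\ref{rem:dimensions}.

The obstacle is the term $\log|X|$ in Corollary~\ref{cor:long}. In
Sections~\ref{subsec:local} and~\ref{subsec:subclass}, we spend $O(d)$ points to
select a subclass whose size is bounded in terms of $\gamma$. In
Section~\ref{subsec:proof}, the columns on this subclass take over the role of
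$X$. Section~\ref{subsec:consequences} lists some consequences.

\subsection{Locally Realizable Hypotheses} \label{subsec:local}

\begin{definition}[Locally Realizable Hypotheses]
For an integer $K\ge2L+1$, let $H_K$ be the set of all hypotheses $h$ such that
every sample $T$ with $|T|\le K$ and $h\models T$ is realizable by $C$.
\end{definition}

Clearly $C\seq H_K$. The classes $C$ and $H_K$ have the same restrictions to
every set of $d+1$ points, so $\VCD(H_K)=d$. Enlargements of this kind are
familiar from query learning; see~\cite{CF2020}.

The next lemma follows the plan of Theorem~\ref{th:ranking}, with a triangular
basis in place of the orthogonal one. The basis is built from Littlestone's
Standard Optimal Algorithm~\cite{L1988}. It imitates the decomposition of a
scattered topological space by Cantor--Bendixson rank.

\begin{lemma} \label{lem:lists}
Let $K\ge2L+1$ and $B=2(2K+1)^L$. One can assign to each set $U\seq X$ with
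$|U|\le2d$ a set $\Lambda_K(U)\seq H_K$ of size at most
\[ N_K:=4^dB^{L+1}=2^{O(L^2\log K)} \]
such that the following holds. For every non-empty realizable sample $S$, there
are such a set $U\seq\dom(S)$ and a hypothesis $h\in\Lambda_K(U)$ with
$h\models S$.
\end{lemma}

\begin{proof}
For a sample $W$, let $I_W:H_K\to\{0,1\}$ be the indicator of consistency with
$W$, and let $\ell(W)=\LD(C_W)$. If $|W|\le K$ and $W$ is not realizable, then
$I_W=0$.

For realizable $W$, let $h_W(x)$ be a label $b$ which maximizes the Littlestone
dimension of $\{c\in C_W:c(x)=b\}$, with ties broken in a fixed way. Then
$h_W\models W$. The other label always leads to a dimension smaller than
$\ell(W)$, since otherwise $C_W$ would admit a tree of depth $\ell(W)+1$ with
root $x$.

Call $W$ \emph{short} if it is realizable and $|W|+\ell(W)\le L$. The empty sample
is short. For short $W$ and $x\notin\dom(W)$, set
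$W^x=W\cup\{(x,1-h_W(x))\}$. Since $|W^x|\le L+1\le K$, we have:
\begin{equation} \label{eq:step}
\mbox{either $W^x$ is short and $\ell(W^x)<\ell(W)$, or $I_{W^x}=0$.}
\end{equation}

\begin{description}
\item[Claim 1:]
Let $W$ be short and let $E$ be a sample of size at most $K$. Set $a=1$ if
$h_W\models E$ and $a=0$ otherwise. Then $I_WI_E-aI_W$ is a linear combination
of fewer than $B/2$ functions $I_{W'}$ with $W'$ short and $\ell(W')<\ell(W)$.
\item[Proof of Claim 1:]
First let $E=\{(x,b)\}$. If $x\in\dom(W)$, then $I_WI_E=aI_W$. Otherwise
$I_WI_E$ equals $I_W-I_{W^x}$ if $a=1$ and $I_{W^x}$ if $a=0$,
and~(\ref{eq:step}) applies. For general $E$, multiply by its examples one at a
time and apply this identity to every term. The coefficient of $I_W$ at the end
is $a$. Every other term belongs to a short $W'$ with $\ell(W')<\ell(W)$ which
arises from $W$ by adding between $1$ and $L$ examples from
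$\dom(E)\times\{0,1\}$. There are fewer than $(2K+1)^L$ such samples.
\end{description}

For $h\in H_K$, choose a short sample $W_h$ with $h\models W_h$ for which
$\ell(W_h)$ is as small as possible. Set $r(h)=\ell(W_h)$.

\begin{description}
\item[Claim 2:]
We have $h_{W_h}=h$. If $g\in H_K\setminus\{h\}$ and $g\models W_h$, then
$r(g)<r(h)$.
\item[Proof of Claim 2:]
Suppose that $g\in H_K$ is consistent with $W_h$ and differs from $h_{W_h}$ in a
point $x$. Then $x\notin\dom(W_h)$ and $g\models W_h^x$. By~(\ref{eq:step}),
$W_h^x$ is short and $r(g)\le\ell(W_h^x)<r(h)$. This is impossible for $g=h$,
which proves the first assertion. The second one follows.
\end{description}

By Claim~2, the matrix $(I_{W_h}(g))_{h,g\in H_K}$ is triangular with ones on the
diagonal when $H_K$ is sorted by $r$. Hence the functions $I_{W_h}$ form a basis
of the space of real functions on $H_K$.

\begin{description}
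\item[Claim 3:]
For short $W$, the expansion of $I_W$ in this basis has at most $B^{\ell(W)}$
non-zero coefficients.
\item[Proof of Claim 3:]
Let $h=h_W$. Suppose first that $h\notin H_K$. Then $h\models E$ for a
non-realizable sample $E$ of size at most $K$, and we apply Claim~1 to
$I_WI_E=0$. Suppose now that $h\in H_K$. Then $\ell(W_h)\le\ell(W)$. We apply
Claim~1 to the product $I_WI_{W_h}$ twice, once with each factor in the role of
the short sample. Both times $a=1$, because $h_W=h_{W_h}=h$.

In either case, $I_W$ is a linear combination of at most one basis function and
at most $B-2$ functions $I_{W'}$ with $W'$ short and $\ell(W')<\ell(W)$. If
$\ell(W)=0$, there is no such $W'$. The claim follows by induction, since
$1+(B-2)B^{\ell-1}\le B^\ell$ for $\ell\ge1$.
\end{description}

Let $T$ be a sample of size at most $2d\le K$. Claim~1 with $W=\emptyset$ and
Claim~3 show that the expansion of $I_T$ has at most $B^{L+1}$ non-zero
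coefficients. Let $\Lambda_K(U)$ consist of all $h$ such that $I_{W_h}$ has a
non-zero coefficient in $I_T$ for some $T$ with $\dom(T)=U$. Then
$|\Lambda_K(U)|\le N_K$.

Finally let $S$ be non-empty and realizable, so that $I_S\neq0$. Among the
hypotheses whose basis function has a non-zero coefficient in $I_S$, let $h$
maximize $r(h)$. By Claim~2, the other basis functions in this expansion vanish
at $h$. Hence $I_S(h)\neq0$, that is, $h\models S$. The coefficient of $I_{W_h}$
in a function $f$ depends linearly on $f$, so it equals
$\sum_{g\in H_K}\lambda(g)f(g)$ for some weight function $\lambda$. We know that
$\lambda[S]\neq0$. Corollary~\ref{cor:witness}, applied to $H_K$, gives a sample
$T$ with $\dom(T)\seq\dom(S)$, $|T|\le2d$ and $\lambda[T]\neq0$. Thus
$h\in\Lambda_K(\dom(T))$.
\end{proof}

\subsection{From Hypotheses Back to Concepts} \label{subsec:subclass}

We have no good bound on the factorization norm of $H_K$. In order to use
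Theorem~\ref{th:ranking}, we replace each of its hypotheses by a few concepts
from $C$. The argument is the minimax-and-sampling step of Moran and
Yehudayoff~\cite{MY2016}, with Maurey's empirical method for the sampling.

\begin{lemma} \label{lem:subclass}
For every integer $M\ge2$, there is an integer $K\ge2L+1$ with
$K=O(L+dM\log M)$ such that the following holds. For every $h\in H_K$, there is
a subclass $D_h\seq C$ of size at most $\lceil16\gamma^2M^2\rceil$ which realizes
every sample $T$ with $|T|\le M$ and $h\models T$.
\end{lemma}

\begin{proof}
The sets $\{x:c(x)\neq h(x)\}$, $c\in C$, form a class of VC-dimension $d$. Let
$K$ be the maximum of $2L+1$ and the bound of Fact~3 for $\ve=1/(4M)$. Given a
distribution on $X$, some concept agrees with $h$ on an $\ve$-net of size at most
$K$, and therefore differs from $h$ with probability at most $\ve$. By the
minimax theorem, there is a distribution $\mu$ on $C$ such that
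$\Pr_{c\sim\mu}[c(x)\neq h(x)]\le\ve$ for every $x\in X$.

Let $t=\lceil16\gamma^2M^2\rceil$, let $\bar u=\mathbb E_{c\sim\mu}u_c$ and draw
$c_1,\ldots,c_t$ independently from $\mu$. Then
$\mathbb E\|\frac1t\sum_iu_{c_i}-\bar u\|^2\le1/t$. Fix an outcome for which
this squared norm is at most $1/t$. For all $x\in X$ simultaneously, we get
\[
\Big|\frac1t\sum_{i=1}^tc_i(x)-\mathbb E_{c\sim\mu}c(x)\Big|
\le\frac{\gamma}{\sqrt t}\le\ve \enspace .
\]
So, in each point, at most $t/(2M)$ of the $c_i$ differ from $h$. On any $M$
points, at least half of them agree with $h$. Take $D_h=\{c_1,\ldots,c_t\}$.
\end{proof}

\subsection{Proof of the Main Theorem} \label{subsec:proof}

The following result does not depend on Fact~4. It says that $O(d)$ points and
$O(d\log\gamma)$ bits are always enough.

\begin{theorem} \label{th:short-lists}
Let $K_0=2L+1$. One can assign to every quadruple $(U_1,U_2,U_3,U_4)$ of subsets
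of $X$ a list of at most $\gamma^{O(d)}$ hypotheses from $H_{K_0}$ such that the
following holds. For every non-empty realizable sample $S$, there are sets
$U_1,\ldots,U_4\seq\dom(S)$ of total size at most $46d$ whose list contains a
hypothesis consistent with $S$.
\end{theorem}

\begin{proof}
We first describe the lists. Set $M=N_{K_0}$ and let $K$ be given by
Lemma~\ref{lem:subclass} for this $M$. For $|U_2|\le2d$, define
\[ D(U_2)=\bigcup_{h\in\Lambda_K(U_2)}D_h\ \seq\ C \enspace , \]
and let $Y(U_2)$ be the set of columns on $D(U_2)$. Since $d\le L\le4\gamma^2$,
each of the quantities $\log M$, $\log K$, $\log N_K$ and $\log(|D(U_2)|+1)$ is,
in turn, at most $\gamma^{O(1)}$. By Remark~\ref{rem:dimensions} and Fact~1, we
have $|Y(U_2)|\le(|D(U_2)|+1)^{4\gamma^2}$. Hence there is an absolute constant
$a$ with $\log|Y(U_2)|\le\gamma^a$. Set
\[
\nu_0=\max\{6\gamma,(40d)^2,\gamma^a\}=\gamma^{O(1)} \enspace .
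\]
Fix a prior on $D(U_2)$, and fix a mapping $\chi$ for $Y(U_2)$ as in
Lemma~\ref{lem:table}. Sets $U_1,U_2,U_3$ of size at most $2d$ now determine two
sequences of hypotheses from $H_{K_0}$:
\begin{itemize}
\item[(a)] the set $\Lambda_{K_0}(U_1)$ in some fixed order;
\item[(b)] the ranking of $D(U_2)$ which Theorem~\ref{th:ranking}, applied to the
class $D(U_2)$, assigns to $U_3$. (It is empty if $D(U_2)$ is empty.)
\end{itemize}
From each sequence, the list receives the entries in positions up to
$(6\gamma\nu_0)^{4d}$. If $U_4$ consists of $40d$ points with distinct columns on
$D(U_2)$, and $\chi$ maps the set of these columns to $j$, the list also receives
the $j$-th entry of each sequence, if there is one. So the list has size
$\gamma^{O(d)}$. If one of $U_1,U_2,U_3$ is larger than $2d$, the list is empty.

Now let $S$ be given. By Lemma~\ref{lem:lists}, we can choose
$U_1,U_2\seq\dom(S)$ such that both $\Lambda_{K_0}(U_1)$ and $\Lambda_K(U_2)$
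contain a hypothesis consistent with $S$. Set $D=D(U_2)$. By
Lemma~\ref{lem:subclass},
\begin{equation} \label{eq:M-wise}
\mbox{$D$ realizes every subset of $S$ of size at most $M$.}
\end{equation}
As $M\ge2$, two points of $S$ with the same column on $D$ have the same label.
Let $\nu$ be the number of distinct columns on $D$ among the points of $S$.

We claim that, for a suitable $U_3\seq\dom(S)$, one of the two sequences has a
hypothesis consistent with $S$ in a position $j\le(6\gamma\nu)^{4d}$.
\begin{description}
\item[Case 1:] $\nu>M$. \\
Take $U_3=\emptyset$. Sequence (a) contains a consistent hypothesis and has length
at most $M<\nu$.
\item[Case 2:] $\nu\le M$. \\
Let $S'\seq S$ contain one example for each of the $\nu$ columns.
By~(\ref{eq:M-wise}), $D$ realizes $S'$. Every concept of $D$ that is consistent
with $S'$ is consistent with $S$. Theorem~\ref{th:ranking}, applied to $D$ and
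$S'$, provides $U_3$ such that sequence (b) has the required property.
\end{description}
If $\nu<\nu_0$, this hypothesis is on the list already for $U_4=\emptyset$. If
$\nu\ge\nu_0$, then $j\le\nu^{8d}$ and $\nu\ge\max\{(40d)^2,\log|Y(U_2)|\}$. By
Lemma~\ref{lem:table}, some $40d$ of the $\nu$ columns form a set which $\chi$
maps to $j$. Let $U_4$ contain one point of $S$ for each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Every list in Theorem~\ref{th:short-lists} is a subclass of $H_{K_0}$. It has
VC-dimension at most $d$, and the logarithm of its size is $O(d\log\gamma)$. By
Fact~4, it has a compression scheme of size $O(d\log\log\gamma)$. Fix one such
scheme for every non-empty list.

The empty sample needs no attention. For any other realizable $S$, the teacher
chooses $U_1,\ldots,U_4$ according to Theorem~\ref{th:short-lists}. Their list
realizes $S$, so its scheme compresses $S$ to some $T'\seq S$. The teacher
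transmits $T'$ together with the examples of $S$ on $U_1\cup\ldots\cup U_4$, and
uses five bits per example to identify $U_1,\ldots,U_4$ and $T'$. The learner
determines the list and applies its scheme to $T'$. The total size is at most
$6(46d+|T'|)=O(d\log\log\gamma)$.
\end{proof}

\subsection{Some Consequences} \label{subsec:consequences}

For a class over an infinite domain, let $\gamma_2$ be the supremum over its
restrictions to finite sets of points. Samples are still finite. The following
is the compactness argument of Ben-David and Litman~\cite{BL1998}.

\begin{corollary} \label{cor:infinite}
Theorem~\ref{th:main} holds for arbitrary domains.
\end{corollary}

\begin{proof}
Let $k$ be the bound of the theorem. The mappings $\rho$ form a product of copies
of $\{0,1\}$, which is compact. For each realizable $S$, the requirement of
Definition~\ref{def:compression} involves only finitely many coordinates and
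hence defines a closed set. Finitely many of these sets have a common element,
by Theorem~\ref{th:main} for a finite restriction of the class. So all of them
have a common element.
\end{proof}

The \emph{hereditary discrepancy} of a finite class $C$ is
\[
\max_{A\seq X}\ \min_{s\in\{\pm1\}^A}\ \max_{c\in C}\
\Big|\sum_{x\in A}s(x)c(x)\Big| \enspace .
\]
Matou\v{s}ek, Nikolov and Talwar~\cite{MNT2020} showed that a class with
$|C|\ge2$ and hereditary discrepancy $\Delta$ satisfies
$\gamma_2(C)=O(\Delta\log|C|)$. This gives:

\begin{corollary} \label{cor:discrepancy}
A finite class $C$ of VC-dimension $d\ge1$ and hereditary discrepancy $\Delta$ has
a sample compression scheme of size $O(d\log\log(4+\Delta\log|C|))$.
\end{corollary}

If $\Delta$ is polylogarithmic in $|C|$, the dependence on $|C|$ is triply
logarithmic, whereas it is doubly logarithmic in Fact~4.

An \emph{equality tree} for $C$ is a binary decision tree which computes $c(x)$
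from the pair $(c,x)$. Each inner node tests whether $f(c)=g(x)$, where $f$ and
$g$ are arbitrary functions that may depend on the node. In other words, it is a
communication protocol with an equality oracle.

\begin{corollary} \label{cor:equality}
A class of VC-dimension $d\ge1$ with an equality tree of depth $t\ge2$ has a
sample compression scheme of size $O(d\log t)$.
\end{corollary}

\begin{proof}
Definition~\ref{def:gamma} makes sense for all real matrices. It is well known
that it defines a norm, and tensoring the vectors shows that this norm is
submultiplicative under the entrywise product $\circ$. The matrix $E$ of an
equality test and the all-ones matrix $J$ have norm at most $1$. A tree whose
root tests $E$ computes $E\circ M_1+(J-E)\circ M_0$, where $M_0$ and $M_1$ are
computed by the subtrees. By induction, $\gamma_2(C)\le3^t$. Now apply
Corollary~\ref{cor:infinite}.
\end{proof}

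The Littlestone dimension of such a class can be exponential in $t$, because two
$\ell$-bit numbers can be compared by a binary search with $O(\log\ell)$ equality
tests. The bound of~\cite{ZRL2026b} therefore guarantees only $O(dt^2)$ here.

\paragraph{Open Problems and Future Work.}
Can the factor $\log\log\gamma$ in Theorem~\ref{th:main} be removed? Since every
finite class has a finite norm, this is the sample compression conjecture itself.
Two more modest questions suggest themselves. Does the theorem hold with the
margin complexity in place of $\gamma_2$? Our orthogonalization needs an exact
factorization. And do $O(d)$ examples suffice for every class of VC-dimension $d$
if the number of additional bits may be an arbitrary function of $d$?

\end{document}
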